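# A Light-Cone Scaling Law for Tracking Hidden Markov Models over Bounded-Degree Networks of Any Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents tracks a finite-state Markov chain that jumps with probability of order ε. On a fixed network, adaptive social learning (ASL) is known to achieve the centralized error order ε log(1/ε). We determine the smallest steady-state error of any decentralized strategy as ε → 0, with its exact constant, uniformly over strongly connected bounded-degree networks of any size. We assume conditionally independent observations, bounded log-likelihood ratios, identifiability within a bounded number of hops, and doubly stochastic weights bounded away from zero. The error is governed by the time that log(1/ε) nats of fresh evidence need to reach the agent. Its order is ε(log(1/ε))^{1/(d+1)} on large d-dimensional lattices and ε log log(1/ε) on large networks with exponentially growing neighborhoods. Every agent attains the optimum if one integer counter is added to ASL, without knowing the graph or the transition weights. In contrast, on large lattices of individually informative agents, ASL and diffusion HMM filtering with symmetric weights lose a power of log(1/ε), however they are tuned.**

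***Index Terms*—Adaptive social learning, hidden Markov model, rare transitions, large networks, fundamental limits.**

## I. Introduction and Background

When a hidden state changes, evidence of the change appears all over a network, but it travels only one hop per time step. An agent can react early to what its neighbors saw, or wait for more distant data. This paper determines the best possible compromise and shows how social learning can reach it.

We use the model of Khammassi, Bordignon, Matta, and Sayed [1], with bold symbols for random quantities. The state $\boldsymbol\theta_i^\star$ is an irreducible Markov chain on a set Θ of $H\ge2$ hypotheses, with

$$\mathbb P[\boldsymbol\theta_i^\star=\theta'\mid\boldsymbol\theta_{i-1}^\star=\theta]=\varepsilon q_{\theta\theta'},\qquad\theta'\ne\theta.\tag{1}$$

It starts from its stationary distribution $p_{\rm stat}$. We write $q_{\theta\theta}=\sum_{\theta'\neq\theta}q_{\theta\theta'}$ and

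$$\Lambda\triangleq\log(1/\varepsilon).$$

At time $i$, agent $k\in\{1,\dots,K\}$ observes $\boldsymbol x_{k,i}\sim L_k(\cdot|\boldsymbol\theta_i^\star)$. For a fixed observation model, Khasminskii and Zeitouni [2] showed that the optimal centralized filter has steady-state error

$$(1+o(1))\,\varepsilon\Lambda\sum_\theta p_{\rm stat}(\theta)\sum_{\theta'\ne\theta}\frac{q_{\theta\theta'}}{D_c(\theta',\theta)},\tag{2}$$

where $D_c$ is the KL divergence between the joint likelihoods.

The decentralized ASL strategy [3] updates beliefs through

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol x_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta),\tag{3}$$

$$\boldsymbol\mu_{k,i}(\theta)\propto\prod_\ell[\boldsymbol\psi_{\ell,i}(\theta)]^{a_{\ell k}},\tag{4}$$

and selects the hypothesis with the largest belief. It is shown in [1] that ASL achieves the order $\varepsilon\Lambda$. The optimal decentralized constant is left there as an open problem.

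Both results fix the network before letting ε vanish, so crossing the network takes a negligible part of the reaction time. Yet Λ is below 14 even for $\varepsilon=10^{-6}$, and many networks are not small on this scale. We therefore let the network depend on ε. Under the assumptions of Section II, we prove three results.

- Theorem 1 gives the optimal error of each agent to first order, uniformly over networks. Formula (2) is its small-network case.
- Theorem 2 shows that ASL with a *unanimity counter* attains this error at all agents simultaneously. In particular, it settles the open problem of [1].
- Theorem 3 shows that a broad class of belief-averaging strategies with symmetric weights cannot attain even the optimal order on large lattices of individually informative agents. The class includes ASL and diffusion HMM filtering [4].

The closest earlier limit is due to Carpentiero, Scala, Matta, and Sayed [5]. Under the same one-hop constraint, they find a constant-factor loss in error probability for a static hypothesis on a fixed network. For a single agent, Pambukyan and Nersisyan [6] compute rare-transition constants of moving-average rules. Sridhar and Poor [7] obtain analogous growth rates on lattices and trees in a different problem, where a centralized observer locates the source of a cascade.

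Several ingredients of our approach have precedents. Unanimity of local tests is used by Mei [8] for change detection with a fixed number of sensors and a fusion center. Minimum-based social learning appears in [9], and the counter recursion comes from distributed termination detection [10]. Our converse adapts the change-of-measure argument of [11]. The main new point is that unanimity among *overlapping, short-memory* ASL beliefs extracts asymptotically all the information that can reach an agent.

## II. Assumptions

Let

$$\boldsymbol z_{k,i}(\theta',\theta)\triangleq\log\frac{L_k(\boldsymbol x_{k,i}|\theta')}{L_k(\boldsymbol x_{k,i}|\theta)},\qquad D_k(\theta',\theta)\triangleq\mathbb E_{\theta'}[\boldsymbol z_{k,i}(\theta',\theta)].$$

We drop the arguments $(\theta',\theta)$ when they are clear. Let $\mathcal B_k(s)$ be the set of agents from which $k$ can be reached in at most $s$ hops.

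**Assumption 1 (Bounded log-likelihood ratios).** *For all agents and pairs of hypotheses, $|\boldsymbol z_{k,i}|\le B$.* ■

**Assumption 2 (Statistical model).** *Given the state path, the observations are independent across agents and time, with $\boldsymbol x_{k,i}\sim L_k(\cdot|\boldsymbol\theta_i^\star)$.* ■

**Assumption 3 (Identifiability within $r$ hops).** *For every $k$ and $\theta'\ne\theta$, some $\ell\in\mathcal B_k(r)$ has $D_\ell(\theta',\theta)\ge D_0>0$.* ■

**Assumption 4 (Network).** *The directed graph is strongly connected and has all self-loops. The matrix $A=[a_{\ell k}]$ is doubly stochastic, with $a_{\ell k}\ge a_0$ on every link $\ell\to k$ and $a_{\ell k}=0$ elsewhere, where $0<a_0\le1/2$.* ■

Assumption 4 bounds the degrees by $1/a_0$. Every connected undirected graph of bounded degree satisfies it with Metropolis weights.

Unless stated otherwise, the positive constants $c$ and $C$, the $o(\cdot)$ terms, and the standing requirement that ε be small depend only on $H,\{q_{\theta\theta'}\},B,D_0,r,a_0$. **They are uniform in the number of agents, the graph, the likelihoods, and the agent $k$.**

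## III. Social Learning and Markov Chains

### A. The Scaling Law

In a *decentralized strategy*, at each instant every agent makes its observation, sends one message of arbitrary size along each outgoing link, and then produces a decision $\widehat{\boldsymbol\theta}_{k,i}$. Apart from independent randomization, this decision depends only on

$$\{\boldsymbol x_{\ell,i-s+1}:\ 1\le s\le i,\ \ell\in\mathcal B_k(s)\},\tag{5}$$

which we call the agent's *light cone*.

Let $p_{k,i}=\mathbb P[\widehat{\boldsymbol\theta}_{k,i}\ne\boldsymbol\theta_i^\star]$. Consider its minimum over all strategies, including those that know the entire model and graph. By stationarity this minimum is nonincreasing in $i$, and we denote its limit by $p_k^\star$. Define

$$I_k(n;\theta',\theta)\triangleq\sum_{s=1}^n\sum_{\ell\in\mathcal B_k(s)}D_\ell(\theta',\theta),\tag{6}$$

$$T_k(\theta',\theta)\triangleq\min\{n:I_k(n;\theta',\theta)\ge\Lambda\},\tag{7}$$

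$$\mathcal T_k\triangleq\sum_\theta p_{\rm stat}(\theta)\sum_{\theta'\ne\theta}q_{\theta\theta'}T_k(\theta',\theta).\tag{8}$$

The ratio $I_k(n)/n$ is nondecreasing. Moreover, $D_0(n-r)\le I_k(n)\le B\min\{nK,2a_0^{-n}\}$, so

$$c\,(\log\Lambda+\Lambda/K)\le T_k\le C\Lambda.\tag{9}$$

**Theorem 1 (Light-cone scaling law).** *Under Assumptions 1–4, as $\varepsilon\to0$,*

$$p_k^\star=(1+o(1))\,\varepsilon\,\mathcal T_k.\tag{10}$$

*Proof:* The upper bound follows from Theorem 2 below. For the lower bound, fix any strategy, an integer $M\le C\Lambda$, and $i>M$.

Let $\mathbb P_\theta$ be the law conditioned on the state being θ on $[i-M,i]$. For $q_{\theta\theta'}>0$ and $1\le n\le M$, let $\mathbb P^n_{\theta\theta'}$ be the law conditioned on the state being θ on $[i-M,i-n]$ and θ′ on $(i-n,i]$. The conditioning events are disjoint and $\varepsilon M\to0$, so

$$p_{k,i}\ge(1-o(1))\sum_\theta p_{\rm stat}(\theta)\Big(\mathbb P_\theta[\widehat{\boldsymbol\theta}_{k,i}\ne\theta]+\varepsilon\sum_{\theta'\ne\theta}q_{\theta\theta'}\sum_{n=1}^M\mathbb P^n_{\theta\theta'}[\widehat{\boldsymbol\theta}_{k,i}\ne\theta']\Big).\tag{11}$$

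Take $M=\max_{\theta'\neq\theta}T_k$. We may assume $p_{k,i}\le\varepsilon\mathcal T_k$, and then $\mathbb P_\theta[\widehat{\boldsymbol\theta}_{k,i}\ne\theta]\le C\varepsilon\Lambda$.

By the Markov property, the data up to time $i-n$ have the same law under $\mathbb P^n_{\theta\theta'}$ and $\mathbb P_\theta$. The log-likelihood ratio of the data (5) is therefore

$$\boldsymbol S=\sum_{s=1}^n\sum_{\ell\in\mathcal B_k(s)}\boldsymbol z_{\ell,i-s+1}.$$

Under $\mathbb P^n_{\theta\theta'}$ its mean is $I_k(n)$. Its variance is at most $2e^BI_k(n)$, because

$$D_\ell=\mathbb E_{\theta'}[e^{-\boldsymbol z}-1+\boldsymbol z]\ge\tfrac12e^{-B}\,\mathbb E_{\theta'}[\boldsymbol z^2].$$

If $n\le(1-2\Lambda^{-1/3})(T_k-1)$, then $I_k(n)\le\Lambda-2\Lambda^{2/3}$. A change of measure and Chebyshev's inequality give

$$\mathbb P^n_{\theta\theta'}[\widehat{\boldsymbol\theta}_{k,i}=\theta']\le e^{\Lambda-\Lambda^{2/3}}C\varepsilon\Lambda+\mathbb P^n_{\theta\theta'}[\boldsymbol S>\Lambda-\Lambda^{2/3}]\le C\Lambda^{-1/3}.$$

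Since $T_k\to\infty$ uniformly by (9), substitution into (11) yields $p_{k,i}\ge(1-o(1))\varepsilon\mathcal T_k$. ■

### B. ASL with a Unanimity Counter

Attaining (10) with short messages is delicate. Adding the neighbors' evidence counts an observation once for every path it takes. Averaging avoids this inflation but can spread information slowly. We average only over a very short range and use a minimum, which is unaffected by duplicates, for the remaining distance.

Set

$$\eta=(\log\Lambda)^{-1/9},\quad\frac1\delta=\eta^{-8}+\frac{\eta^{-12}}K,\quad R=\Big\lceil\frac2\delta\log\frac1\eta\Big\rceil,\quad J=\lceil\Lambda\rceil.\tag{12}$$

Before operation, for each pair $\theta'\ne\theta$, the agents run $R$ rounds of

$$u_k\leftarrow\sum_\ell a_{\ell k}[(1-\delta)u_\ell+\delta D_\ell(\theta',\theta)],$$

starting from zero. Call the result $\bar D_k(\theta',\theta)$. They then run ASL, (3)–(4), from uniform beliefs, with the following additions.

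**Endorsement.** Agent $k$ *endorses* θ′ at time $i\ge1$ if

$$\boldsymbol y_{k,i}(\theta',\theta)\triangleq\delta\log\frac{\boldsymbol\mu_{k,i}(\theta')}{\boldsymbol\mu_{k,i}(\theta)}\ge(1-\eta)\bar D_k(\theta',\theta)\quad\text{for all }\theta\ne\theta'.\tag{13}$$

**Counter.** Starting from $\boldsymbol m_{k,0}=0$,

$$\boldsymbol m_{k,i}(\theta')=\begin{cases}1+\min_{\ell\in\mathcal B_k(1)}\boldsymbol m_{\ell,i-1}(\theta')&\text{if $k$ endorses $\theta'$ at time $i$},\\0&\text{otherwise.}\end{cases}\tag{14}$$

**Threshold.** Agent $k$ is *anchored* at θ at time $j$ if it endorses θ at more than half of the instants $j,j-R,\dots,j-(J-1)R$. Let $\mathcal U_j(n;\theta',\theta)$ be the event that it is anchored at θ at time $j$ and $\boldsymbol m_{k,j}(\theta')\ge n$. From its own record, the agent computes

$$\boldsymbol N_{k,i}(\theta',\theta)=R+\min\Big\{n\ge1:\frac1i\sum_{j=1}^i\mathbb 1[\mathcal U_j(n;\theta',\theta)]\le\varepsilon\Lambda^2\Big\}.\tag{15}$$

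The minimum is at most $JR$, since $\mathcal U_j(JR)$ is impossible.

**Decision.** The initial decision is arbitrary. An agent whose previous decision was θ switches to $\theta'\neq\theta$ if $\boldsymbol m_{k,i}(\theta')\ge\boldsymbol N_{k,i}(\theta',\theta)$. Otherwise it keeps θ.

We show below that $\bar D_k>0$. An agent therefore endorses at most one hypothesis at a time, and at most one of its counters is nonzero. Its message consists of the ASL belief and one labeled integer. It needs only ε, $K$, its own likelihoods, and its own combination weights.

**Theorem 2 (Optimality of the counter strategy).** *Under Assumptions 1–4, the strategy (12)–(15) satisfies, at every agent $k$,*

$$\limsup_{i\to\infty}p_{k,i}\le(1+4\eta)\,\varepsilon\mathcal T_k+C\varepsilon R=(1+o(1))\,\varepsilon\mathcal T_k.\tag{16}$$

*Proof:* By (9) and (12),

$$(1-\delta)^R\le\eta^2,\qquad R\delta\to\infty,\qquad R\le(\log\Lambda)^2,\qquad R=o(T_k).\tag{17}$$

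The last relation gives the equality in (16). In Steps 2 and 3, probabilities are conditional on any state path with the stated property.

*Step 1: The ASL weights.* Iterating (3)–(4) gives

$$\boldsymbol y_{k,i}=\sum_{s=0}^{i-1}\sum_\ell w_s(\ell,k)\,\boldsymbol z_{\ell,i-s},\qquad w_s(\ell,k)\triangleq\delta(1-\delta)^s[A^{s+1}]_{\ell k}.\tag{18}$$

By double stochasticity, the weights sum to one over $(s,\ell)$ and also over $(s,k)$, where $s$ ranges over all nonnegative integers. Similarly,

$$\bar D_k=\sum_{s<R}\sum_\ell w_s(\ell,k)D_\ell.$$

Assumptions 3 and 4 give $\sum_\ell[A^s]_{\ell k}D_\ell\ge a_0^rD_0$ for $s=r$ and every $k$, and hence for all $s\ge r$. Thus

$$\bar D_k\ge c_0\triangleq a_0^rD_0/2.$$

We next show that

$$\sum_{s,\ell}w_s(\ell,k)^2\le C(\delta^{3/2}+\delta/K)\le C\eta^{12},\tag{19}$$

using a standard Nash-type argument. Let $v_s(\ell)=[A^s]_{\ell k}$ and $\sigma_s=\sum_\ell v_s(\ell)^2$. Then

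$$\sigma_s-\sigma_{s+1}=\sum_\ell\sum_{j<j'}a_{\ell j}a_{\ell j'}\big(v_s(j)-v_s(j')\big)^2\ge a_0^2\sum_{\ell\to j}\big(v_s(\ell)-v_s(j)\big)^2.$$

Suppose $\sigma_s>2/K$. The largest entry of $v_s$ satisfies $v_{\max}\ge\sigma_s$, and the smallest is below $v_{\max}/2$. Follow a simple path from a maximizer until it first meets an entry at most $v_{\max}/2$. Since the entries sum to one, this path has at most $2/v_{\max}$ links.

By Cauchy–Schwarz, $\sigma_s-\sigma_{s+1}\ge a_0^2\sigma_s^3/8$, which implies $\sigma_{s+1}^{-2}\ge\sigma_s^{-2}+a_0^2/4$. As $\sigma_s$ is nonincreasing,

$$\sigma_s\le\max\{2/K,\ 2/(a_0\sqrt s)\}.$$

Summing $\delta^2(1-\delta)^{2s}\sigma_{s+1}$ proves (19).

*Step 2: The true hypothesis is usually endorsed.* For $i\ge R$, let $\tilde{\boldsymbol y}_{k,i}$ be the part of (18) with $s<R$. Then

$$|\boldsymbol y_{k,i}-\tilde{\boldsymbol y}_{k,i}|\le B\eta^2\le\eta c_0/2.\tag{20}$$

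Let $\mathcal E_{k,i}(\theta')$ be the event that $\tilde{\boldsymbol y}_{k,i}(\theta',\theta)\ge(1-\eta/2)\bar D_k(\theta',\theta)$ for all $\theta\neq\theta'$. It depends only on observations in $(i-R,i]$, and it implies that $k$ endorses θ′.

If the state is θ′ on that interval, $\tilde{\boldsymbol y}_{k,i}$ has mean $\bar D_k$. Hoeffding's inequality and (19) give

$$\mathbb P[\mathcal E_{k,i}(\theta')^c]\le He^{-c\eta^{-10}}=H\Lambda^{-c/\eta}\le\beta\triangleq\Lambda^{-10}.\tag{21}$$

If the state is θ′ on $(i-JR,i]$, the $J$ events $\mathcal E_{k,i-uR}(\theta')$, $0\le u<J$, are independent. Hence

$$\mathbb P[k\text{ is not anchored at }\theta'\text{ at time }i]\le2^J\beta^{J/2}\le\varepsilon^2.\tag{22}$$

*Step 3: False unanimity is rare.* Define

$$\mathcal C_k(n)=\{(\ell,s):0\le s<n,\ \ell\in\mathcal B_k(s)\},\qquad\bar I_k(n)=\sum_{(\ell,s)\in\mathcal C_k(n)}\bar D_\ell.$$

By induction on (14), for $n\le i$ we have $\boldsymbol m_{k,i}(\theta')\ge n$ exactly when $\ell$ endorses θ′ at time $i-s$ for every $(\ell,s)\in\mathcal C_k(n)$. In that case, for $i\ge n+R$, (13) and (20) imply

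$$\sum_{(\ell,s)\in\mathcal C_k(n)}\tilde{\boldsymbol y}_{\ell,i-s}(\theta',\theta)\ge(1-2\eta)\bar I_k(n;\theta',\theta).$$

The left side has the form $\sum_{j,t}\omega_{j,t}\boldsymbol z_{j,t}$, with deterministic coefficients satisfying

$$0\le\omega_{j,t}\le\sum_{u,\ell}w_u(j,\ell)=1.$$

Thus no observation is counted more than once, however the beliefs overlap. By Jensen's inequality, $\mathbb E_\theta[e^{\omega\boldsymbol z}]\le1$ for $0\le\omega\le1$. If the state is θ on $(i-n-R,i]$, Markov's inequality gives

$$\mathbb P[\boldsymbol m_{k,i}(\theta')\ge n]\le\exp\{-(1-2\eta)\bar I_k(n;\theta',\theta)\}.\tag{23}$$

Let $n^\circ(\theta',\theta)$ be the smallest $n$ for which the right side is at most ε, and set $N^+=n^\circ+R$.

*Step 4: The depth $N^+$ is nearly optimal.* For $S=\mathcal B_k(t)$, let $\phi_m=\sum_{\ell\in S,j\notin S}[A^m]_{\ell j}$. The counting measure is invariant under $A$, so a union bound over the $m$ steps gives $\phi_m\le m\phi_1$. The flow out of $S$ equals the flow into $S$, so

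$$\phi_1\le|\mathcal B_k(t+1)|-|\mathcal B_k(t)|.$$

Using $D_\ell\le B$ and $\sum_s\delta(1-\delta)^s(s+1)=1/\delta$, we obtain

$$\sum_{j\in S}\bar D_j\ge(1-\eta^2)\sum_{\ell\in S}D_\ell-\frac B\delta\big(|\mathcal B_k(t+1)|-|\mathcal B_k(t)|\big).$$

Sum over $t=1,\dots,n$. The subtracted terms total at most $(B/\delta)|\mathcal B_k(n+1)|$. Each of the next $R-1$ layers contributes at least $c_0|\mathcal B_k(n+1)|$, and $(R-1)c_0\ge B/\delta$ by (17). Hence

$$\bar I_k(n+R)\ge(1-\eta^2)I_k(n).$$

For $n=\lceil(1+4\eta)T_k\rceil$ we have $I_k(n)\ge(1+4\eta)\Lambda$. Since $(1-2\eta)(1-\eta^2)(1+4\eta)\ge1$,

$$N^+\le(1+4\eta)T_k+2R+1\le C\Lambda.\tag{24}$$

We also need

$$|\mathcal C_k(N^+)|\le\Lambda^2.\tag{25}$$

If $K<\log\Lambda$, this follows from $|\mathcal C_k(N^+)|\le KN^+$. Otherwise, (12) gives $R=o(\log\Lambda)$. Minimality of $n^\circ$ gives $|\mathcal C_k(n^\circ-1)|\le2\Lambda/c_0$. Each of the $R+1$ further layers multiplies $1+|\mathcal C_k|$ by at most $1/a_0$, which proves (25).

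*Step 5: The learned thresholds.* With ε and the network fixed, we claim that both $\mathbb P[\mathcal U_j(n)]$ and, almost surely, the frequency in (15) converge to the same number $f(n)$.

Extend the states and observations to a stationary ergodic process on $\mathbb Z$. Let $\boldsymbol y^\infty_{\ell,i}$ be the series (18) taken over all $s\ge0$, so that $|\boldsymbol y_{\ell,i}-\boldsymbol y^\infty_{\ell,i}|\le B(1-\delta)^i$.

Lévy's theorem [12] states that an almost surely convergent series of independent variables has an atomless law if the product of their largest point masses is zero. It applies to $\boldsymbol y^\infty_{\ell,i}$ given the state path. Indeed, the informative agent in Assumption 3 has positive weight at all large lags, and its log-likelihood ratio is nondegenerate under each of the finitely many hypotheses.

The event $\mathcal U_j(n)$ involves finitely many tests (13). For any $\zeta>0$ and all large $j$, it agrees with its stationary version unless one of the relevant $\boldsymbol y^\infty$ lies within ζ of its threshold. The probability of this exception tends to zero with ζ. Applying the ergodic theorem to the stationary version and to the exception proves the claim.

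Now consider the last $JR+n^\circ+R$ instants up to $j$. They contain a jump with probability at most $C\varepsilon\Lambda(\log\Lambda)^2$. If the state is constant there, $\mathcal U_j(n^\circ)$ has conditional probability at most ε, by (23) when the state is θ and by (22) otherwise. Thus $f(n^\circ)<\varepsilon\Lambda^2$.

Let $n^-=\min\{n\ge1:f(n)\le\varepsilon\Lambda^2\}$. Almost surely, for all large $j$ and all pairs,

$$n^-+R\le\boldsymbol N_{k,j}\le N^+.\tag{26}$$

Let $\mathcal F_j$ be the event that, for some pair, the state is θ on $(j-(J+1)R,j]$ and $\boldsymbol m_{k,j}(\theta')\ge n^-+R$. A counter increases by at most one per step. So on $\mathcal F_j$, either $k$ is not anchored at θ at time $j-R$, or $\mathcal U_{j-R}(n^-)$ occurs and $\mathcal E_{k,j}(\theta)$ fails. The last two events are independent given the state path. For large $j$, therefore,

$$\mathbb P[\mathcal F_j]\le H^2(\varepsilon^2+2\varepsilon\Lambda^2\beta)\le C\varepsilon\Lambda^{-8}.\tag{27}$$

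*Step 6: Errors without a recent jump.* As in [1], we split according to the number of recent jumps. Let $W=\lceil\Lambda^3\rceil$. We may assume (26) throughout $(i-2W,i]$, since the complementary probability vanishes as $i\to\infty$. Put

$$N^*=\max_{\theta'\neq\theta}N^+,\qquad\mathcal G_j(\theta,n)=\bigcap_{(\ell,s)\in\mathcal C_k(n)}\mathcal E_{\ell,j-s}(\theta).$$

On $\mathcal G_j(\theta,N^*)$, the decision at time $j$ is θ, whatever it was before.

Suppose the state is θ on $(i-W,i]$. The events $\mathcal G_j(\theta,N^*)$ at times $j=i-u(N^*+R)$, $0\le u<J$, are conditionally independent. By (21) and (25), each fails with probability at most $\Lambda^2\beta$. An error at time $i$ requires either that all of them fail or that the agent later leaves θ. The latter implies some $\mathcal F_j$, because $W\ge J(N^*+R)+(J+1)R$. Consequently,

$$\limsup_{i\to\infty}\mathbb P[\text{error at }i,\ \text{state constant on }(i-W,i]]\le\Lambda^{-8J}+CW\varepsilon\Lambda^{-8}\le\varepsilon.\tag{28}$$

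*Step 7: Errors after a recent jump.* Two or more jumps in $(i-2W,i]$ have probability at most $C\varepsilon^2W^2$. It remains to treat a single jump $\theta\to\theta'$, between $j_0=i-n$ and $j_0+1$, where $1\le n<W$. Each such configuration has probability at most $\varepsilon p_{\rm stat}(\theta)q_{\theta\theta'}$.

We count every configuration with $n<N^+(\theta',\theta)+R$ as an error. By (24), their total probability is at most $(1+4\eta)\varepsilon\mathcal T_k+C\varepsilon R$.

For larger $n$, put $j_1=j_0+N^+(\theta',\theta)+R\le i$ and consider the following conditions:

- (a) $\widehat{\boldsymbol\theta}_{k,j_0}=\theta$.
- (b) $\mathcal E_{k,j_0}(\theta)$ holds, and $\mathcal E_{k,j}(\theta')$ holds for $j_0+R\le j\le i$.
- (c) $\mathcal G_{j_1}(\theta',N^+(\theta',\theta))$ holds.

Under (a) and (b), all counters of agent $k$ other than that of θ are zero at $j_0$. The thresholds exceed $R$, so no switch occurs before $j_0+R$. From then until $i$, the only possible switch is to θ′. By (c), it has occurred by time $j_1$. The decision at time $i$ is therefore correct.

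By (28) and the Markov property, failures of (a) contribute at most $CW\varepsilon^2$ in total. By (21) and (25), failures of (b) or (c) contribute at most $C\varepsilon W(W+\Lambda^2)\beta\le\varepsilon$. Adding all contributions proves (16). ■

The exponent $3/2$ in (19) is what makes the constant exact on every admissible network. The minimum in (14) requires each local test to fail with probability only a negative power of Λ. An isolated agent would need a memory of order $\log\Lambda$ for this, which is comparable to $T_k$ on a tree. In a large connected network, a memory of $o(\log\Lambda)$ suffices, and this is always negligible by (9).

### C. The Limit of Belief Averaging

To see whether a better self-learning step could replace the counter, generalize (3) to

$$\boldsymbol\psi_{\ell,i}(\theta)\propto L_\ell^\gamma(\boldsymbol x_{\ell,i}|\theta)\,[G_{\ell,i}(\boldsymbol\mu_{\ell,i-1})](\theta),\qquad\gamma>0.\tag{29}$$

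Here the $G_{\ell,i}$ are deterministic maps on positive probability vectors that do not increase the Hilbert distance

$$h(\mu,\nu)=\max_{\theta,\theta'}\Big|\log\frac{\mu(\theta')}{\mu(\theta)}-\log\frac{\nu(\theta')}{\nu(\theta)}\Big|.$$

This class contains the discounting step of ASL. It also contains the Markov prediction step of diffusion HMM filtering [4], since prediction preserves entrywise inequalities $a\nu\le\mu\le b\nu$.

**Theorem 3 (Averaging barrier).** *Let Assumptions 1–4 hold with $r=0$ on an undirected network satisfying $|\mathcal B_k(s)|\le Vs^d$ for all $s\ge1$. Let the agents use (29) and (4), with positive initial beliefs and any symmetric stochastic matrix supported on the network, and select a hypothesis of largest belief. Then, for small ε,*

$$\liminf_{i\to\infty}p_{k,i}\ge c\,\varepsilon\,\frac{\Lambda^{2/(d+2)}}{(\log\Lambda)^{d/(d+2)}}.\tag{30}$$

*The constants may also depend on $V$ and $d$. They do not depend on γ, the maps, or the matrix, all of which may be tuned to ε.*

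*Proof:* In this proof, $A$ denotes the chosen symmetric matrix. Fix a pair with $q_{\theta\theta'}>0$, and set

$$\tau=\big\lfloor c_1\Lambda^{2/(d+2)}(\log\Lambda)^{-d/(d+2)}\big\rfloor,\qquad\rho=\big\lceil\sqrt{2(d+2)\tau\log\tau}\,\big\rceil.$$

Choose $c_1$ small enough that $B\tau V\rho^d\le\Lambda/2$. We use (11) with $M=\tau$.

Under θ′, each log-likelihood ratio satisfies $\mathbb P[\boldsymbol z\ge D_0/2]\ge D_0/(2B)$. Since $\mathbb E[e^{-\boldsymbol z}]=1$, it also satisfies

$$e^B\,\mathbb P[\boldsymbol z\le0]\ge\mathbb E(e^{-\boldsymbol z}-1)_+=\mathbb E(1-e^{-\boldsymbol z})_+\ge c.$$

Let $\alpha>0$ be a common lower bound for these two probabilities.

Put $\boldsymbol\lambda=\gamma^{-1}\log[\boldsymbol\mu_{k,i}(\theta')/\boldsymbol\mu_{k,i}(\theta)]$. By the degree bound, some $\ell$ has $a_{\ell k}\ge a_0$. We can write $\boldsymbol\lambda=\boldsymbol Y+a_{\ell k}\boldsymbol z_{\ell,i}$, with the two summands independent under $\mathbb P^n_{\theta\theta'}$.

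If $\mathbb P^n_{\theta\theta'}[\boldsymbol\lambda<0]>\alpha/2$ for every $n\le\tau$, then (11) gives (30). Otherwise, for some $n\le\tau$, we have $\mathbb P^n_{\theta\theta'}[\boldsymbol Y<0]\le1/2$, and hence

$$\mathbb P^n_{\theta\theta'}[\boldsymbol\lambda\ge a_0D_0/2]\ge\alpha/2.\tag{31}$$

Let $\mathbb Q$ be the law obtained from $\mathbb P^n_{\theta\theta'}$ by redrawing, under θ, the last $n$ observations of all agents outside $\mathcal B_k(\rho)$. Compare the beliefs computed from the original and the redrawn data.

A redrawn observation adds at most $2B\gamma$ to the Hilbert distance. The maps $G_{\ell,i}$ do not increase that distance, and after (4) it is at most the weighted average of the neighbors' distances. The two values of $\boldsymbol\lambda$ therefore differ by at most

$$2B\sum_{s=1}^n\sum_{\ell\notin\mathcal B_k(\rho)}[A^s]_{\ell k}.$$

For a symmetric stochastic matrix supported on a graph, the Carne–Varopoulos inequality [13] states that $[A^s]_{\ell k}\le2\exp\{-\mathrm{dist}(\ell,k)^2/(2s)\}$. At most $V\tau^d$ agents contribute to the sum, so the difference is at most $4BV/\tau$, which tends to zero.

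By (31), $\mathbb Q[\boldsymbol\lambda>0]\ge\alpha/2$. But $\mathbb Q$ differs from $\mathbb P_\theta$ in the laws of at most $\tau V\rho^d$ observations, so its density with respect to $\mathbb P_\theta$ on the data is at most $e^{\Lambda/2}$. Thus

$$\mathbb P_\theta[\boldsymbol\lambda>0]\ge\alpha\sqrt\varepsilon/2.$$

Now (11) gives $p_{k,i}\ge c\sqrt\varepsilon$, which again implies (30). ■

The mechanism is that symmetric averaging uses data from distance about $\sqrt n$ during a reaction time $n$, whereas the counter uses data from distance $n$.

## IV. Examples

**Fixed networks.** Consider any fixed strongly connected network with the bounded, independent, globally identifiable observations of [1]. Assumption 3 holds with $r=K$. To satisfy Assumption 4, let each agent use its own belief, and average the identity matrix with the permutation matrices of one cycle through each link.

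Here $I_k(n)=nD_c+O(1)$, so $T_k=\Lambda/D_c+O(1)$. The optimal decentralized constant sought in [1] is therefore the centralized constant in (2), and the counter strategy attains it.

In the remaining examples, information is comparable to volume. Indeed, Step 1 and double stochasticity give

$$a_0^rD_0\,|\mathcal B_k(s)|\le\sum_{\ell\in\mathcal B_k(s+r)}D_\ell\le B\,|\mathcal B_k(s+r)|.$$

**Exponentially growing neighborhoods.** Suppose $|\mathcal B_k(s)|$ is within constant factors of $b^s$ for $s\le2\log_b\Lambda$, where $b>1$ is fixed. This holds on $(b+1)$-regular graphs of sufficiently large girth. Then $T_k=\log_b\Lambda+O(1)$, and

$$p_k^\star=(1+o(1))\,\frac{\varepsilon\log\log(1/\varepsilon)}{\log b}\sum_\theta p_{\rm stat}(\theta)q_{\theta\theta}.\tag{32}$$

The leading term does not depend on the likelihoods.

**Lattices.** On a $d$-dimensional torus with equal sides, $|\mathcal B_k(s)|\asymp\min\{s^d,K\}$. Hence

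$$p_k^\star\asymp\varepsilon\big(\Lambda/K+\Lambda^{1/(d+1)}\big).\tag{33}$$

Additional agents stop improving the order of the error at $K\asymp\Lambda^{d/(d+1)}$. For $K\ge\Lambda$ identical agents with divergences $D(\theta',\theta)$, the estimate $|\mathcal B_k(s)|\sim2^ds^d/d!$ gives

$$p_k^\star=(1+o(1))\,\varepsilon\sum_\theta p_{\rm stat}(\theta)\sum_{\theta'\ne\theta}q_{\theta\theta'}\left(\frac{(d+1)!\,\Lambda}{2^dD(\theta',\theta)}\right)^{1/(d+1)}.\tag{34}$$

Since $2/(d+2)>1/(d+1)$, every strategy covered by Theorem 3 loses a power of Λ on these networks.

The exponent in Theorem 3 is sharp. Run ASL on the torus with $r=0$ and the lazy simple random walk, which satisfies the standard bound $[A^s]_{\ell k}\le C(s^{-d/2}+1/K)$. For a small constant ζ and small δ, the lags outside $[\zeta/\delta,1/(\zeta\delta)]$ carry total weight at most $D_0/(8B)$ in (18).

Except with probability $C\varepsilon/\delta$, the state is constant up to lag $1/(\zeta\delta)$. The remaining sum, for the true hypothesis against any other, then has mean at least $7D_0/8$. An error requires one such sum to be at most $D_0/8$. Its squared weights total at most its largest weight, which is at most $C(\delta^{1+d/2}+\delta/K)$. Taking $1/\delta$ to be a large multiple of $\Lambda^{2/(d+2)}+\Lambda/K$, Hoeffding's inequality gives

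$$\limsup_{i\to\infty}p_{k,i}\le C\varepsilon\big(\Lambda/K+\Lambda^{2/(d+2)}\big).$$

On a large ring, for example, optimally tuned ASL with symmetric weights has error $\varepsilon\Lambda^{2/3+o(1)}$. The counter strategy has error of order $\varepsilon\Lambda^{1/2}$.

## V. Concluding Remarks

Under Assumptions 1–4, each jump of the state costs an optimal agent the time needed for $\log(1/\varepsilon)$ nats of new evidence to reach it. The law $\varepsilon\log(1/\varepsilon)$ describes the case in which the network is fixed. ASL with one counter attains the general law, while symmetric belief averaging alone misses its order on large lattices.

The results concern the steady state and are asymptotic in ε. The factor $1+4\eta$ in (16) converges slowly, and we have not bounded the time needed to learn the thresholds (15). Networks of unbounded degree, and signals that weaken as the network grows, lie outside our assumptions.

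## References

[1] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, "Fundamental social learning scaling law for tracking hidden Markov models," in *Proc. IEEE ICASSP*, 2025.

[2] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, pp. 1–10, 1996.

[3] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, pp. 6053–6081, 2021.

[4] M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Distributed Bayesian learning of dynamic states," arXiv:2212.02565, 2022.

[5] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[6] A. Pambukyan and H. Nersisyan, "Sliding-window detection of hidden regimes under stochastic switching," arXiv:2611.34905, 2026.

[7] A. Sridhar and H. V. Poor, "Quickest inference of network cascades with noisy information," arXiv:2110.08115, 2021.

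[8] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, pp. 2669–2681, 2005.

[9] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Autom. Control*, vol. 66, no. 9, pp. 4084–4100, 2021.

[10] B. Szymanski, Y. Shi, and N. Prywes, "Synchronized distributed termination," *IEEE Trans. Softw. Eng.*, vol. SE-11, no. 10, pp. 1136–1140, 1985.

[11] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 2917–2929, 1998.

[12] P. Lévy, "Sur les séries dont les termes sont des variables éventuelles indépendantes," *Studia Math.*, vol. 3, pp. 119–155, 1931.

[13] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, pp. 399–405, 1985.
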